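\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
Exact Formulas for the Reward Leakage of Decentralized Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine exactly what the messages of decentralized temporal difference (TD) learning reveal about the local rewards, which may change arbitrarily at every step. Our analysis rests on an observer canonical form in which the shared features act as codes that keep the rewards apart. This gives a closed-form finite-time formula for the leakage, valid for every network, trajectory and learning rate. We then evaluate the formula on every graph. For generic reversible weights and $p$-dimensional features in general position, the number of leaked reward streams equals the number of agents that can be evacuated through the observer's neighbors in $p$ rounds. One consequence is a sharp threshold. On a $\kappa$-regular, $\kappa$-connected network of $M$ agents, a single passive agent recovers every reward of every agent if $p\ge (M-1)/\kappa$, and none if $p\le (M-1)/\kappa-1$. Exact recovery extends to neural critics and, for wide critics, to agents whose states are private.
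\end{abstract}

\section{INTRODUCTION}

Temporal difference (TD) learning is the basic model-free method for policy evaluation in reinforcement learning \cite{sutton1988,TsiRoy1997}. In its decentralized version, several agents observe a common state, receive separate rewards, and average their weights over a network in order to learn the value function of the team. No reward is ever transmitted, and privacy is one of the standard reasons given for this architecture in multi-agent reinforcement learning (MARL) \cite{zhang2018}.

The accuracy of decentralized TD learning has been studied in detail. Finite-time upper bounds appear in \cite{Doan2019,Sun2020}. Guo and Hu \cite{GuoHu2022}, extending \cite{HuSyed2019}, obtained exact error formulas by writing the method as a Markov jump linear system (MJLS), and asked how the effect of the network can be made explicit. In this work, we read their state-space model in the opposite direction. The rewards are its inputs, and the messages received by an agent are its outputs. We ask which inputs can be computed from the outputs. The answer decides whether the rewards stay private, and also whether the network withholds anything that a central learner would use.

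Existing theory suggests that changing data are well protected by distance. When the local updates are arbitrary vectors, suitable connectivity prevents their reconstruction \cite{Yan2013}. The exact passive attack in \cite{Pasquini2023} requires the victim's whole neighborhood to be visible. El Mrini, Cyffers and Bellet \cite{ElMrini2024}, whose work is the closest to ours, do reach distant agents. They give a rank test for gossip averaging of \emph{fixed} values, and attack gradient descent by treating the gradients as approximately constant. Mutual information bounds are developed in \cite{MI2026}. These results do not say when rewards that change at every step can be recovered across a network.

Our paper answers this question with three results.
\begin{itemize}
\item We give an exact finite-time formula for the leakage, and a necessary and sufficient condition for recovering any given reward (Theorems \ref{thm:rank} and \ref{thm:decode}). Neither the learning rate nor the spectral gap enters.
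\item For generic reversible weights, we reduce both to a maximum flow problem on the graph (Theorem \ref{thm:flow}). For doubly stochastic weights, we obtain the exact answer on maximally connected regular graphs, and the leakage rate within a factor $1-1/e$ on all graphs (Theorem~\ref{thm:ds}).
\item We prove exact recovery for neural critics, with shared or private states (Theorem \ref{thm:nn}).
\end{itemize}

Our approach belongs to the line of research that studies consensus through observability \cite{SundaramH2008}. In that language, Theorem \ref{thm:flow} computes all generic observability indices of a network. Tree partitions give an upper bound on the largest index \cite{SundaramH2013}. Flows give the exact answer for time-varying systems, but time-invariant systems can fall short of it \cite{Poljak1992}. We show that this gap disappears when every node has a self-loop, which to our knowledge is new.

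\section{PRELIMINARIES}

\subsection{Notation}
The $m$-th unit vector is $e_m$, and $A^\dagger$ is the pseudoinverse of $A$. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$. The \emph{term rank} of a matrix is the largest number of nonzero entries lying in distinct rows and columns. It is an upper bound on the rank. ``Almost every'' refers to Lebesgue measure. We will often use that a matrix depending rationally on parameters has its maximal rank almost everywhere.

\subsection{Decentralized TD(0) with linear function approximation}
The agents $\M=\{1,\dots,M\}$ are the vertices of a graph $\G$. At step $k$, they all observe a transition $(s^k,s^{k+1})$, and agent $m$ alone observes a reward $r_m^k\in\R$. Given a feature map $\phi$ with values in $\R^p$ and a discount factor $\gamma$, set
\[
\phi_k=\phi(s^k),\qquad \psi_k=\gamma\phi_{k+1}-\phi_k .
\]
Agent $m$ sends its weight $\theta_m^k\in\R^p$ to its neighbors and computes
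\begin{align}
d_m^k&=r_m^k+\psi_k^\tp\theta_m^k,\label{eq:tderr}\\
\theta_m^{k+1}&=\sum_{m'\in\M}W_{mm'}\theta_{m'}^k+\alpha\phi_k d_m^k,\label{eq:td}
\end{align}
with a learning rate $\alpha>0$. This is Algorithm 1 of \cite{GuoHu2022}.

\begin{assumption}\label{ass:W}
The graph $\G$ is undirected and connected. The rows of $W$ sum to one. We have $W_{mm'}>0$ if $m$ and $m'$ are equal or adjacent, and $W_{mm'}=0$ otherwise.
\end{assumption}

\subsection{Problem statement}
A nonempty coalition $\cC\subsetneq\M$, possibly a single agent, follows the algorithm and records what it sees. Let $\cH=\M\setminus\cC$, and let $\cB\subset\cH$ consist of the agents with a neighbor in $\cC$. Denote $n=|\cH|$ and $\kappa=|\cB|$. The \emph{view} at time $T$ consists of the states, the coalition's own data, and the messages $\theta_m^k$ with $m\in\cB$, all up to time $T$.

\begin{assumption}\label{ass:know}
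The coalition knows $W$, $\alpha$, $\gamma$, $\phi$ and the initial weights. The reward vectors $r^k=(r_m^k)_{m\in\cH}$ are arbitrary elements of $\R^n$.
\end{assumption}

Both assumptions are in force throughout. We fix the state trajectory and the coalition's own rewards. A quantity is \emph{determined} by a view if it has the same value for all reward sequences producing that view. The messages up to time $T$ are an affine function of $(r^0,\dots,r^{T-1})$. The rank of this function is the \emph{leakage} $\Lambda_T$. It counts the independent linear combinations of the $nT$ rewards that are determined. Our goal is to compute $\Lambda_T$ and to find which rewards are determined.

\section{Main Analysis Framework via Observer Canonical Forms}

\subsection{Connections between decentralized TD(0) and observers}
Let $X^k\in\R^{n\times p}$ have the rows $(\theta_m^k)^\tp$, $m\in\cH$, and define $X_\cC^k$ likewise. Set $F=W_{\cH\cH}$, and let $C\in\R^{\kappa\times n}$ select the rows in $\cB$. Then \eqref{eq:tderr} and \eqref{eq:td} become
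\begin{align}
X^{k+1}&=FX^k+W_{\cH\cC}X_\cC^k+\alpha d^k\phi_k^\tp,\label{eq:sys}\\
d^k&=r^k+X^k\psi_k,\qquad Y^k=CX^k.\label{eq:fb}
\end{align}
Thus the jumping part of the MJLS in \cite{GuoHu2022} is a state feedback through the input channel. Since $X^k$ depends only on earlier rewards, the map $(r^0,\dots,r^{T-1})\mapsto(d^0,\dots,d^{T-1})$ is an affine bijection. We may therefore treat the TD errors as free inputs.

Let $\cO_t$ be the span of the rows of $C,CF,\dots,CF^{t-1}$, with $\cO_0=\{0\}$, and let $\rho_t=\dim\cO_t$. The observability indices are
\[
\nu_j=\big|\{t\ge1:\rho_t-\rho_{t-1}\ge j\}\big|,\qquad 1\le j\le\kappa .
\]
We write $\nu=\nu_1$ for the largest. The following is the dual of Brunovsk\'y's canonical form \cite{Brunovsky1970}, applied to the observable part of $(F,C)$.

\begin{fact}\label{fact:bru}
There are linearly independent row vectors $c_{j,i}$, for $1\le j\le\kappa$ and $1\le i\le\nu_j$, such that those with $i\le t$ span $\cO_t$ for each $t$, and
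\begin{equation}\label{eq:chain}
c_{j,i}F-c_{j,i+1}\in\cO_1 ,
\end{equation}
where $c_{j,i}=0$ for $i>\nu_j$. In particular, $\rho_t=\sum_j\min(t,\nu_j)$.
\end{fact}

We call $c_{j,1},\dots,c_{j,\nu_j}$ the $j$-th \emph{chain}. Define
\[
x_{j,i}^k=(c_{j,i}X^k)^\tp\in\R^p,\qquad v_{j,i}^k=c_{j,i}d^k\in\R .
\]
Multiplying \eqref{eq:sys} by $c_{j,i}$ gives
\[
x_{j,i}^{k+1}=x_{j,i+1}^k+\alpha\phi_kv_{j,i}^k+\omega_{j,i}^k,
\]
where $\omega_{j,i}^k$ is a known linear function of $Y^k$ and $X_\cC^k$. All these quantities vanish for $i>\nu_j$. Iterating, we get
\begin{equation}\label{eq:unroll}
x_{j,i}^k=x_{j,i+k}^0+\sum_{t=1}^k\Big(\alpha\phi_{k-t}v_{j,i+t-1}^{k-t}+\omega_{j,i+t-1}^{k-t}\Big).
\end{equation}
The vectors $x_{j,1}^\ell$ are an invertible linear function of $Y^\ell$. Take $i=1$ and $k=\ell$ in \eqref{eq:unroll}, move the known terms to the left, and call the result $y_j^\ell$. We arrive at
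\begin{equation}\label{eq:key}
y_j^\ell=\alpha\sum_{i=1}^{\min(\ell,\nu_j)}\phi_{\ell-i}\,v_{j,i}^{\ell-i}.
\end{equation}
The terms that were moved depend only on outputs before time $\ell$. Hence $(Y^1,\dots,Y^T)\mapsto(y^1,\dots,y^T)$ is an affine bijection, and \eqref{eq:key} contains all the information in the view. Moreover, \emph{each unknown appears in exactly one equation}: $v_{j,i}^k$ appears only in $y_j^{k+i}$.

\subsection{Exact formulas for finite-time leakage}
Since the equations \eqref{eq:key} are decoupled, their ranks add up.

\begin{theorem}\label{thm:rank}
For every trajectory and every $T$,
\begin{equation}\label{eq:rank}
\Lambda_T=\sum_{\ell=1}^T\sum_{j=1}^\kappa\rank\big[\phi_{\ell-1}\ \cdots\ \phi_{\ell-\min(\ell,\nu_j)}\big].
\end{equation}
\end{theorem}
\begin{proof}
By the two bijections above, $\Lambda_T$ is the rank of the map from the TD errors to $(y^1,\dots,y^T)$. The map $d^k\mapsto(v_{j,i}^k)_{j,i}$ is onto, because the $c_{j,i}$ are independent. The map from $v$ to $y$ is block diagonal, with the blocks in \eqref{eq:rank}.
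\end{proof}

Next we identify the rewards that leak. Call time $k$ \emph{regular} if, in each window of $\nu$ consecutive times containing $k$, any $p$ or fewer of the feature vectors are linearly independent. For almost every feature map on a finite state space, this holds whenever none of these windows contains a repeated state. For a row vector $c$ of length $n$, consider the condition
\begin{equation}\label{eq:cond}
c,\ cF,\ \dots,\ cF^p\in\cO_p .
\end{equation}

\begin{theorem}\label{thm:decode}
The following statements hold.
\begin{enumerate}
\item If $k$ is regular and \eqref{eq:cond} holds, then $cr^k$ is determined by the view at time $k+\nu$. For $k\ge\nu-1$, the initial weights are not needed.
\item If $k\ge\nu-1$ is regular and \eqref{eq:cond} fails, then $cr^k$ is not determined even by the entire infinite view.
\item All rewards are determined by the infinite view if and only if $\rho_\nu=n$ and every $\nu$ consecutive feature vectors are linearly independent.
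\item The vector $r^k$ is never determined before time $k+\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call chain $j$ short if $\nu_j\le p$ and long otherwise. Let $\mathcal{X}\subset\cO_p$ be the span of the short chains. We first show that \eqref{eq:cond} is equivalent to $c\in\mathcal{X}$. By \eqref{eq:chain} and induction,
\[
c_{j,i}F^t-c_{j,i+t}\in\cO_t .
\]
So $c\in\mathcal X$ implies \eqref{eq:cond}. If $c\in\cO_p\setminus\mathcal X$, let $i$ be the largest position at which $c$ has a nonzero coefficient on a long chain, say chain $j$. Then $cF^{p+1-i}$ has a nonzero coefficient on $c_{j,p+1}$, and \eqref{eq:cond} fails.

We will also use the following consequence of \eqref{eq:fb}:
\begin{equation}\label{eq:rew}
c_{j,i}r^k=v_{j,i}^k-\psi_k^\tp x_{j,i}^k .
\end{equation}

1) Let chain $j$ be short. For $k<\ell\le k+\nu_j$, the features in \eqref{eq:key} are independent, so these equations can be solved for all their unknowns. This gives every $v_{j,i}^k$. The vector $x_{j,1}^k$ is observed. For $i\ge2$, the unknowns in \eqref{eq:unroll} all belong to the solved equation $\ell=k+i-1$. Hence \eqref{eq:rew} is determined. If $k\ge\nu-1$, all the initial terms involved are zero.

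2) If $c\notin\cO_\nu$, add to $d^k$ a vector annihilated by $\cO_\nu$ but not by $c$, and keep the other TD errors fixed. This changes $cr^k$ but not the view.

Now let $c\in\cO_\nu\setminus\mathcal X$. Choose a long chain $j$ on which $c$ has a nonzero coefficient, and the largest such position $i$. Put $\ell=k+i$. Besides $\phi_k$, equation \eqref{eq:key} contains $\nu_j-1\ge p$ features, and they span $\R^p$. We can thus increase $v_{j,i}^k$ by one and adjust the other unknowns of this equation so that $y_j^\ell$ stays the same. Keep the unknowns of all other equations fixed. The view, and hence $\omega$, is unchanged. By \eqref{eq:unroll}, the only state coordinate that can change at time $k$ is $x_{j,i+1}^k$, and $c$ has no coefficient there. By \eqref{eq:rew}, $cr^k$ changes.

3) The two conditions state that the maps $d\mapsto v$ and $v\mapsto y$ are injective. The first map is onto, so both conditions are also necessary.

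4) Changing $v_{1,\nu}^k$ alone changes $r^k$ and leaves $y^\ell$ unchanged for $\ell<k+\nu$.
\end{proof}

\begin{remark}
For $p=1$ and $c=e_m^\tp$, condition \eqref{eq:cond} says that $m$ and all its neighbors lie in $\cB\cup\cC$. This is the condition of \cite{Pasquini2023}. For $p\ge\nu$, it says that $e_m^\tp\in\cO_\nu$, which is the test of \cite{ElMrini2024} for averaging one fixed vector. So with enough features, TD learning reveals about \emph{each} reward vector all that a separate, unlimited run of gossip averaging would reveal.
\end{remark}

\subsection{Implications for privacy and accuracy}
The formulas have several direct consequences.

$\bullet$ \textbf{Leakage rate}: If all times are regular, then
\begin{equation}\label{eq:rate}
\Lambda_T=\sum_{\ell=1}^T\rho_{\min(\ell,p)},\qquad \lim_{T\to\infty}\frac{\Lambda_T}{T}=\rho_p .
\end{equation}
For any finite irreducible Markov chain, the ergodic theorem shows that $\Lambda_T/T$ tends almost surely to the stationary expectation of $\sum_j\rank[\phi_1\cdots\phi_{\nu_j}]$. With tabular features, the $j$-th rank is the number of distinct states visited in $\nu_j$ steps.

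$\bullet$ \textbf{Estimation error of the coalition}: Suppose that, given the trajectory, all rewards are independent Gaussians with known means and unit variance. The posterior covariance of $(r^0,\dots,r^{T-1})$ is then the orthogonal projector onto the kernel of the observation map. The smallest possible total mean-squared error is exactly $nT-\Lambda_T$.

$\bullet$ \textbf{No amplification of reward noise}: Suppose the agents randomize their rewards before using them. Under the conditions of Theorem \ref{thm:decode}.3, the infinite view determines the randomized rewards and is a function of them. Any privacy guarantee is therefore the same as if they were published. The amplification with distance known for other noisy gossip schemes \cite{Cyffers2022} does not occur for this mechanism.

$\bullet$ \textbf{Centralized accuracy}: Under the same conditions, an agent can compute the team's average reward and run centralized TD(0) with a fixed delay. It needs no extra message. Its error is given by the single-agent formula of \cite{HuSyed2019}, whatever the spectral gap of $W$. Indeed, replacing $W$ by $(1-\epsilon)I+\epsilon W$ shrinks the gap and preserves every $\cO_t$.

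$\bullet$ \textbf{Rounding errors}: Let $\|\phi_k\|\le1$ and $\alpha\le1$, and add an unknown term of norm at most $\epsilon$ to each step of \eqref{eq:sys}. This perturbs $\omega$ by $O(\epsilon)$. The decoder in Theorem \ref{thm:decode}.1 uses sums of at most $\nu$ terms. Run with least squares, it has error at most $K\epsilon/(\alpha\sigma)$, where $\sigma$ is the smallest singular value of the feature windows it inverts. The constant $K$ depends only on $W$, $\cC$ and $c$. It can be large, but errors do not accumulate over time, and no stability condition is needed.

\section{Discussions on Network Topology}

In this section, we express the ranks above in terms of the graph. We consider reversible weights
\begin{equation}\label{eq:weights}
W=I-\diag(\mu_m)^{-1}L(w).
\end{equation}
Here $L(w)$ is the Laplacian of $\G$ with edge weights $w_e>0$, and $\mu_m>L_{mm}$. The $\mu$-weighted average of the iterates then performs TD(0) on the $\mu$-weighted average reward. The symmetric doubly stochastic matrices are the case $\mu\equiv1$.

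Given nonnegative integers $\bt=(t_m)_{m\in\cH}$, consider the following evacuation problem. One token is placed on each agent of $\cH$. In round $i=0,1,\dots$, a token standing on an agent $m$ with $i<t_m$ leaves. Each remaining token then stays or moves to a neighbor in $\cH$, and no two tokens may end on the same agent. Let $f(\bt)$ be the largest number of tokens that can leave. This is the maximum number of vertex-disjoint paths from time $0$ to the open exits in the time-expanded graph, so it is computable in polynomial time. Also define
\[
\rho(\bt)=\dim\operatorname{span}\{e_m^\tp F^i: m\in\cH,\ 0\le i<t_m\}.
\]
When $\bt$ equals $t$ on $\cB$ and $0$ elsewhere, we have $\rho(\bt)=\rho_t$ and we write $f(\bt)=f_t$.

\subsection{An exact formula for every graph}

\begin{theorem}\label{thm:flow}
For every $W$ and $\bt$, we have $\rho(\bt)\le f(\bt)$. For almost every $(\mu,w)$ in \eqref{eq:weights}, we have $\rho(\bt)=f(\bt)$ for all~$\bt$.
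\end{theorem}

The difficulty is that the same weights are used in every round. Different evacuation plans can contribute the same monomial to a determinant, and these terms might cancel. The next lemma shows that the rank survives. Its induction on tight sets follows the proof of the marriage theorem in \cite{Halmos1950}.

\begin{lemma}\label{lem:toep}
Let $K$ be a matrix over a field such that every submatrix has rank equal to its term rank. Let $N$ be a matrix of the same size whose nonzero entries are independent indeterminates, with $K_{ij}\ne0$ whenever $N_{ij}\neq0$. Let $a_j\le a_j'$ and $b_i$ be integers with
\begin{equation}\label{eq:offset}
b_i\ge a_j\quad\text{whenever }K_{ij}\ne0 .
\end{equation}
Let $\cT$ have columns $(j,l)$ for $a_j\le l<a_j'$ and rows $(i,l)$ for $l\ge b_i$. Column $(j,l)$ has the entry $K_{ij}$ in row $(i,l)$ and $N_{ij}$ in row $(i,l+1)$, when these rows exist, and is zero elsewhere. Then the rank of $\cT$ equals its term rank.
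\end{lemma}
\begin{proof}
For a set $Z$ of columns, let $\Gamma(Z)$ be the set of rows in which they have a nonzero entry. Call $|Z|-|\Gamma(Z)|$ the \emph{defect} of $Z$, and let $\Delta\ge0$ be the largest defect. By the defect form of Hall's theorem \cite{LovaszPlummer}, the term rank is the number of columns minus $\Delta$. It suffices to show $\dim\ker\cT\le\Delta$.

\emph{Step 1: lower sets attain $\Delta$.} A \emph{lower set} has the form $Z=\{(j,l):a_j\le l<h_j\}$ with $a_j\le h_j\le a_j'$. Let $\chi_{ij}=1$ if $N_{ij}\ne0$, and $\chi_{ij}=0$ otherwise. By \eqref{eq:offset}, a lower set has $\Gamma(Z)=\{(i,l):b_i\le l<g_i\}$, where
\begin{equation}\label{eq:g}
g_i=\max\big(\{b_i\}\cup\{h_j+\chi_{ij}:h_j>a_j,\ K_{ij}\ne0\}\big).
\end{equation}
Now let $Z'$ be any set with $h_j-a_j$ columns of each type $j$. Suppose $h_j>a_j$ and $K_{ij}\ne0$. The levels $l$ and $l+\chi_{ij}$ of its columns of type $j$ comprise at least $h_j-a_j+\chi_{ij}$ distinct integers. At most $b_i-a_j$ of them are below $b_i$. Hence $\Gamma(Z')$ has at least $g_i-b_i$ rows of type $i$, and $|\Gamma(Z')|\ge|\Gamma(Z)|$.

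\emph{Step 2: induction.} We induct on the number of columns plus the number of nonzero entries of $N$. The case of at most one column is trivial. If $N=0$, then $\cT$ is block diagonal with submatrices of $K$ as blocks, and the claim holds by hypothesis. Otherwise there are two cases.

Suppose first that a nonempty proper lower set $Z$ has defect $\Delta$. The columns $Z$ form a matrix $\cT_1$ of the same type, with largest defect $\Delta$. Deleting the columns $Z$ and the rows $\Gamma(Z)$ leaves a matrix $\cT_2$, with $h_j$ and $g_i$ in place of $a_j$ and $b_i$. It satisfies \eqref{eq:offset}, by \eqref{eq:g} if $h_j>a_j$ and by $g_i\ge b_i$ if $h_j=a_j$. Its largest defect is zero, since a set of positive defect could be added to $Z$. The matrix $\cT$ is block triangular, so induction gives
\[
\dim\ker\cT\le\dim\ker\cT_1+\dim\ker\cT_2\le\Delta .
\]

Suppose next that every nonempty proper lower set has defect at most $\Delta-1$. Set one nonzero entry $N_{ij}$ to zero. This cannot increase the rank. By \eqref{eq:g}, it raises the defect of each lower set by at most one, so only the set of all columns could now exceed $\Delta$. If that set loses a row, the row is $(i,a_j')$, and its only nonzero entry was in column $(j,a_j'-1)$. In the original matrix, removing this column then gives a nonempty proper lower set whose defect is at least that of the full set. So the full set had defect at most $\Delta-1$ as well. By Step 1, the new matrix has largest defect at most $\Delta$, and induction completes the proof.
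\end{proof}

To apply the lemma, we use the all-minors matrix tree theorem \cite{Chaiken1982}.

\begin{fact}\label{fact:tree}
Let $I,J\subsetneq\M$ have the same size. Then $\det L_{IJ}$ is a sum of terms $\pm\prod_{e\in\mathcal F}w_e$. There is one term for each spanning forest $\mathcal F$ of $\G$ in which every tree has exactly one vertex outside $I$ and exactly one vertex outside $J$.
\end{fact}

\noindent\emph{Proof of Theorem \ref{thm:flow}:}
Let $T=\max_mt_m\ge1$. Then $n-\rho(\bt)$ is the dimension of the space of sequences $\xi_0,\dots,\xi_{T-1}\in\R^n$ satisfying
\begin{equation}\label{eq:traj}
\xi_{i+1}=F\xi_i,\qquad \xi_i(m)=0\ \text{ for }i<t_m .
\end{equation}
The unknowns are the $\xi_i(m)$ with $t_m\le i<T$. Let $u$ be their number, and let $n_0$ be the number of those with $i=0$. Let $\cT$ be the coefficient matrix, with one row per unknown and one column $(m,i)$ per scalar equation for $\xi_{i+1}(m)$. Then
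\[
\rho(\bt)=n-u+\rank\cT .
\]

Match each unknown $\xi_i(m)$ with $i\ge1$ to its own equation. This matching has size $u-n_0$. Its augmenting paths are exactly the paths in the time-expanded graph that start at time $0$ on an agent with $t_m=0$ and stop at the first open exit. The other $n-n_0$ tokens leave in round $0$. A maximum matching exceeds a given one by the largest number of disjoint augmenting paths. The term rank of $\cT$ is therefore
\[
(u-n_0)+f(\bt)-(n-n_0)=u-n+f(\bt).
\]
This proves $\rho(\bt)\le f(\bt)$, with equality when the rank equals the term rank.

For the weights \eqref{eq:weights}, replacing $F$ by $I-F$ changes neither $\rho(\bt)$ nor the zero pattern. The recursion in \eqref{eq:traj} becomes $\diag(\mu_m)\xi_{i+1}=L_{\cH\cH}\xi_i$. Up to zero rows, $\cT$ is now the matrix of Lemma \ref{lem:toep} over the field $\R(w)$, with
\begin{gather*}
K=-L_{\cH\cH},\qquad N=\diag(\mu_m),\\
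a_m=0,\qquad a_m'=T-1,\qquad b_m=t_m .
\end{gather*}

It remains to check the hypothesis on $K$. Let a square submatrix $L_{IJ}$ of $L_{\cH\cH}$ have full term rank. There is then a bijection from $I$ to $J$ sending each vertex to itself or to a neighbor. Following it from the vertices of $I\setminus J$ gives disjoint paths that end in $J\setminus I$ and have their interior in $I\cap J$. Add the vertices outside $I\cup J$ as one-vertex trees. Since $\G$ is connected, the remaining vertices can be attached one at a time. This produces a forest as in Fact~\ref{fact:tree}. Distinct forests give distinct monomials, so $\det L_{IJ}\ne0$. Lemma \ref{lem:toep} applies, and there are only countably many~$\bt$.
\hfill$\blacksquare$

\begin{corollary}\label{cor:graph}
For almost every $(\mu,w)$, the following holds on every trajectory whose times are all regular.
\begin{enumerate}
\item The leakage rate $\lim_T\Lambda_T/T$ equals $f_p$.
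\item All rewards are determined if and only if $f_p=n$.
\item For $k\ge\nu-1$, the reward $r_m^k$ is determined if and only if changing $t_m$ to $p+1$ does not raise the number of evacuated tokens above $f_p$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:flow} with \eqref{eq:rate}, with Theorem \ref{thm:decode}.3, and with condition \eqref{eq:cond} for $c=e_m^\tp$, respectively.
\end{proof}

\subsection{Doubly stochastic weights}
The case $\mu\equiv1$ is a null set in Theorem \ref{thm:flow}, so it needs a separate argument.

\begin{theorem}\label{thm:ds}
Let $\mu\equiv1$. For almost every $w$ and all $t$,
\[
(1-1/e)f_t\le\rho_t\le f_t .
\]
If $\cC$ is a single agent of degree $\kappa$ and $\G$ is $\kappa$-vertex-connected, then $\rho_t=f_t=\min(M-1,\kappa t)$.
\end{theorem}
\begin{proof}
Set $S_0=\emptyset$ and $S_1=\cB$. Given $S_i$, take a largest family of disjoint paths in $\cH$ from $\cH\setminus S_i$ to $\cB$. Shorten them so that only the first vertex is outside $S_i$ and only the last is in $\cB$. Let $J_i$ be the set of first vertices, with $J_0=\cB$, and put $S_{i+1}=S_i\cup J_i$.

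\emph{Step 1: the sets grow quickly.} By Menger's theorem, some $|J_i|$ vertices meet all paths from $\cH\setminus S_i$ to $\cB$. Each of them holds at most one token per round, so $f_t\le|S_i|+t|J_i|$. Thus
\[
f_t-|S_{i+1}|\le(1-1/t)(f_t-|S_i|),
\]
and $|S_t|\ge(1-1/e)f_t$. In the $\kappa$-connected case, the fan form of Menger's theorem gives $|J_i|=\min(\kappa,n-|S_i|)$. Hence $|S_t|=\min(n,\kappa t)$, which is also an upper bound on $f_t$. It remains to prove $\rho_t\ge|S_t|$ for one choice of $w\ge0$.

\emph{Step 2: resolvents.} For $z>0$, let $\cU(z)$ be the column space of $(zI+L_{\cH\cH})^{-1}C^\tp$. It consists of the vectors $\xi$ for which $(zI+L_{\cH\cH})\xi$ vanishes outside $\cB$. Such a vector is uniquely specified by its values on $\cB$. Multiplying by the invertible matrix $\prod_i(z_iI+L_{\cH\cH})$ and using the symmetry of $L$ gives
\[
\dim\big(\cU(z_1)+\dots+\cU(z_t)\big)\le\rho_t .
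\]
We show by induction that this sum equals $\R^{S_t}$ for suitable $z_1,\dots,z_t$ and suitable weights supported on the edges inside $S_t$. This is clear for $t=1$.

\emph{Step 3: adding a layer.} For $m\in J_t$, let $m^-\in S_t$ be the next vertex on its path. Consider the map that takes values on $\cB$, extends them harmonically to $S_t$, and evaluates the extension at the vertices $m^-$. There is a spanning forest of $S_t$ that contains the rest of each path and has one vertex of $\cB$ per tree. For unit weights on this forest, the extension is constant on each tree, so the map is onto. It is therefore onto for almost all weights inside $S_t$. Fix positive weights for which both this property and the induction hypothesis hold.

Give the edges $\{m,m^-\}$ the weight $\tau$, set $z_{t+1}=\tau$, and let $\tau\to0$ with the values on $\cB$ fixed. For $i\le t$, the elements of $\cU(z_i)$ converge to their former values, which span $\R^{S_t}$. An element of $\cU(\tau)$ satisfies $\xi(m)=\xi(m^-)/2$ for $m\in J_t$, and converges on $S_t$ to the harmonic extension. The limits thus span $\R^{S_{t+1}}$, and the same holds for small $\tau>0$.
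\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\G$ be $\kappa$-vertex-connected, and let $\cC$ be one agent of degree $\kappa$. For almost every symmetric doubly stochastic $W$, at each regular time $k\ge\nu-1$:
\begin{enumerate}
\item if $p\ge(M-1)/\kappa$, the agent recovers all of $r^k$ by time $k+\lceil(M-1)/\kappa\rceil$;
\item if $p\le(M-1)/\kappa-1$, no nonzero linear combination of the entries of $r^k$ is ever determined.
\end{enumerate}
The same holds for almost every $(\mu,w)$.
\end{corollary}
\begin{proof}
By Theorems \ref{thm:flow} and \ref{thm:ds}, every $\nu_j$ is the floor or the ceiling of $(M-1)/\kappa$, and $\rho_\nu=n$. All chains are short in the first case and long in the second. Apply Theorem \ref{thm:decode}.
\end{proof}

For example, on a $5\times5$ torus, six features expose the rewards of all $24$ other agents, while five features expose none of them individually.

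\begin{remark}
We have not proved that $\rho_t=f_t$ for generic doubly stochastic weights on every graph. Also, our negative statements concern unrestricted real rewards. If the rewards are known to lie in a finite set, or to be fixed functions of the transition, the coalition may learn more. The recovery statements hold under any such restriction.
\end{remark}

\section{Discussions on Neural Critics}

Recovery depends neither on linearity nor, for wide critics, on a shared state. Let
\[
V(s;\theta)=g(Z\phi(s),\eta),\qquad\theta=(Z,\eta),\quad Z\in\R^{h\times p},
\]
where $g$ is a known differentiable function. This covers any smooth network whose first layer is dense. Agent $m$ sees states $s_m^k$ and uses
\begin{align*}
d_m^k&=r_m^k+\gamma V(s_m^{k+1};\theta_m^k)-V(s_m^k;\theta_m^k),\\
\theta_m^{k+1}&=\sum_{m'}W_{mm'}\theta_{m'}^k+\alpha d_m^k\nabla_\theta V(s_m^k;\theta_m^k).
\end{align*}
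The local increment of $Z$ is $\alpha G_m^k$, where $G_m^k=d_m^k\beta_m^k\phi(s_m^k)^\tp$ and $\beta_m^k\in\R^h$ is the gradient of $g$ in its first argument. The derivation of \eqref{eq:key} did not use the form of the increments. Applied to $Z$, it shows that the coalition can compute the matrices
\begin{equation}\label{eq:keynn}
Q_j^\ell=\sum_{i=1}^{\min(\ell,\nu_j)}\sum_{m\in\cH}(c_{j,i}e_m)\,G_m^{\ell-i}.
\end{equation}

\begin{theorem}\label{thm:nn}
Suppose $\rho_\nu=n$.
\begin{enumerate}
\item Let the state be shared. If every $\nu$ consecutive feature vectors are linearly independent and no $\beta_m^k$ vanishes, then $r^k$ is determined at time $k+\nu$.
\item Let the states of $\cH$ be private, so that they are unknown and absent from the view. Suppose that, over any $4\nu-3$ consecutive steps, the vectors $\phi(s_m^t)$, $m\in\cH$, are linearly independent, and so are the vectors $\beta_m^t$. Then every $G_m^k$ can be computed at time $k+2\nu-1$. If also the first coordinate of $\phi$ is $1$ and no TD error vanishes, all feature vectors and rewards of $\cH$ can be computed.
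\end{enumerate}
\end{theorem}
\begin{proof}
1) Each row of \eqref{eq:keynn} has the form \eqref{eq:key}. Solving these equations gives $d_m^k\beta_m^k$ for all $m$ at time $k+\nu$. If all weights at time $k$ are known, then $\beta_m^k$ is known. This gives $d_m^k$, then $r_m^k$, and then all weights at time $k+1$. The claim follows by induction from the initial weights.

2) Define the \emph{signature} of $(m,t)$ as the array of coefficients of $G_m^t$ in \eqref{eq:keynn}, indexed by $(j,\ell)$. It is nonzero and supported on $t<\ell\le t+\nu$.

We claim that distinct pairs have non-proportional signatures. For equal times, this holds because the $c_{j,i}$ form a basis. Suppose the signature of $(m,t)$ is $\lambda$ times that of $(m',t+a)$ with $a\ge1$. Then $c_{j,i}e_m=0$ for $i\le a$, and $c_{j,i+a}e_m=\lambda c_{j,i}e_{m'}$ for $i\ge1$. By \eqref{eq:chain}, $F^ae_m=\lambda e_{m'}$. But $Ce_m=0$, so $m$ has a neighbor in $\cH$. By Assumption \ref{ass:W}, $F^ae_m$ then has at least two positive entries, a contradiction.

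Fix a target $(m,k)$ and keep the equations with $\ell\ge1$ and $k+2-\nu\le\ell\le k+2\nu-1$. They involve at most $4\nu-3$ consecutive steps. Every signature that overlaps the target's lies entirely in this range. So no other nonzero restricted signature is proportional to the target's.

We now use simultaneous diagonalization \cite{Leurgans1993}. Let $Q$ and $Q'$ be two generic linear combinations of the retained $Q_j^\ell$. Every nonzero restricted signature gets a nonzero coefficient in $Q$. The ratio of the coefficients in $Q'$ and $Q$ takes a value at the target that it takes at no other pair. All coefficients are known. After dropping zero terms, we have
\[
Q=BD\Phi^\tp,\qquad Q'=BRD\Phi^\tp .
\]
Here $B$ and $\Phi$ have full column rank, $D$ is diagonal and invertible, and $R$ is the diagonal matrix of ratios. Hence $Q'Q^\dagger=BRB^\dagger$. Let $q$ be a polynomial that equals one at the target ratio and zero at the other ratios. Then
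\[
q(Q'Q^\dagger)\,Q=Bq(R)D\Phi^\tp
\]
is a known nonzero multiple of $G_m^k$.

Finally, any nonzero row of $G_m^k$, scaled to have first entry one, equals $\phi(s_m^k)^\tp$. The rewards follow by the induction in part 1.
\end{proof}

\begin{remark}
By Theorems \ref{thm:flow} and \ref{thm:ds} and their proofs, $\rho_\nu=n$ holds for generic weights on every connected graph, since the sets $S_i$ grow until they fill $\cH$. The condition on $\beta$ in part 2 is also generic for $V=\eta^\tp\tanh(Z\phi)$ with $h\ge n(4\nu-3)$ and a common initial weight $\theta^0$. To see this, fix the rewards and any states whose features satisfy the hypothesis. At $\alpha=0$, the vectors $Z\phi(s_m^t)$ in a window can be prescribed freely, so the $\beta_m^t$ can be made independent. By analyticity, they are independent for almost every $(\alpha,\theta^0)$. We do not claim that this width is optimal.
\end{remark}

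\section{CONCLUSION}
We computed exactly what decentralized TD learning reveals about the local rewards. The answer is governed by the feature dimension and the observability indices of the network, and for generic reversible weights these indices are given by an evacuation problem. Once the feature dimension reaches the evacuation time, and the features along the trajectory are in general position, one passive agent learns every reward in the network. Keeping rewards local therefore does not by itself keep them private.

\end{document}
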